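# SETH-tight time bounds for approximate least median of squares regression on a grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known approximation algorithms for least median of squares (LMS) regression take about $n^{d-1}$ time on $n$ points in fixed dimension $d$. This paper determines how far that exponent can be lowered when the explanatory vectors are distinct points of an integer grid of side $U$. The side $U$, the integer responses and the approximation factor $c$ are polynomially bounded, and $c$ is bounded away from 1. We give a randomized algorithm and show that, under the randomized Strong Exponential Time Hypothesis (SETH), its exponent is optimal whenever it exceeds 1, except possibly when a power of $U$ lies just below the median rank. For $d=3$ the time is $\tilde O(n+\min\{n^2,U^2/(c^2n)\})$. For constant $c$ and $d\ge5$ the optimal exponent is discontinuous. For example, with $d=5$ and $c=2$ it is $3/2$ at $U\approx0.70\sqrt n$ and $2$ at $U\approx0.71\sqrt n$.

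*Keywords:* Least median of squares regression; Approximation algorithms; Conditional lower bounds; Computational geometry

## 1. Introduction

Suppose that a hyperplane is to be fit to $n$ observations $(x_i,y_i)$, with $x_i\in\mathbb R^p$ and $y_i\in\mathbb R$, of which nearly half may be outliers. The dimension $d=p+1$ is fixed. The hyperplane $y=\alpha\cdot x+\beta$ has residuals

$$r_i=y_i-\alpha\cdot x_i-\beta .$$

Its *median residual* is the $m$th smallest $|r_i|$, where $m=\lfloor n/2\rfloor+1$. The LMS estimator [11] minimizes this quantity. We denote the minimum by $\varepsilon_{opt}$, and call a hyperplane with median residual at most $c\,\varepsilon_{opt}$ a *$c$-approximation*.

Olson [10] approached this problem by sampling a few *distinguished points* and treating them as inliers. He described a 2-approximation with running time $O(n\log^2n)$ in the plane and $O(n^{d-1}\log n)$ for $d>2$. Erickson, Har-Peled and Mount [5] obtained every constant factor $c>1$ in $\tilde O(n^{d-1})$ time, where $\tilde O$ hides polylogarithmic factors. They also showed that this is nearly optimal for unrestricted inputs, assuming that affine degeneracy testing has no faster algorithm than the known one. The classical evidence for that assumption comes from 3SUM, which now has a truly subquadratic algorithm [2]; see [4,6] for the consequences in geometry.

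These results concern arbitrary explanatory vectors. In image analysis and many other settings, the $x_i$ are distinct sites of a grid of moderate size. The size of the grid is known to matter for the detection of collinear triples [4], and the conditioning of the data is known to govern the accuracy of fits to random samples [9]. We know of no tight bound for LMS regression in terms of either.

We determine the optimal exponent under SETH as a function of the grid size and the approximation factor. For constant $c$ and $d\ge3$, Olson's exponent $d-1$ is optimal once $U\ge n^{d/(d-1)}$, and it can be lowered on every polynomially smaller grid. The answer is controlled by the least dimension of a flat that can hold half of the data sites. The matching algorithm shows that, on a grid, constantly many distinguished points can save several factors of $n$, where they previously saved one.

## 2. An LMS problem on a grid

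Write $[N]=\{0,\dots,N-1\}$. In the *grid problem*, the $x_i$ are distinct points of $[U]^p$, the $y_i$ are integers of magnitude $n^{O(1)}$, and a $c$-approximation is required. The integer $U$, the rational $c$ and the output coefficients have $O(\log n)$ bits. We use a word RAM with $O(\log n)$-bit words. Logarithms are binary.

We use SETH [7] in its randomized form: for every $\zeta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $\nu$ variables in $O(2^{(1-\zeta)\nu})$ time.

**Theorem 1.** *Fix integers $p,j\ge1$ and rationals $u>0$, $\gamma\ge0$ and $\eta,\delta\in(0,1)$. Let $U=n^{u+o(1)}$ and $c=n^{\gamma+o(1)}$ be computable from $n$ in $O(n)$ time. Suppose that, for all large $n$,*

$$c\ge1+\eta,\qquad U^p\ge n,\qquad U^{j-1}<(1-\delta)m,\qquad U^j\ge m .$$

*Put $v=\max\{0,\,ju-1-\gamma\}$ and*

$$e=\begin{cases}p-j+v&\text{if } j\ge2,\\ p-1+\min\{1,pv\}&\text{if } j=1.\end{cases}$$

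*(a) The grid problem can be solved with high probability in $\tilde O(n)+n^{e+o(1)}$ time.*

*(b) If $e>1$ and SETH holds, then no bounded-error algorithm solves it in $O(n^{e-\zeta})$ time for any $\zeta>0$.*

Part (b) is proved in Section 3, and part (a) in Sections 4 and 5. As an illustration, take $d=5$, $c=2$ and $U=\lceil n^u\rceil$.

| $u$ | $[\frac14,\frac13)$ | $[\frac13,\frac12)$ | $[\frac12,1)$ | $[1,\frac54)$ | $[\frac54,\infty)$ |
|---|---|---|---|---|---|
| $\max\{1,e\}$ | $1$ | $3u$ | $2u+1$ | $4u-1$ | $4$ |

The theorem locates the jump at $u=1/2$ precisely. For $U=\lfloor0.70\sqrt n\rfloor$ we have $j=3$ and $e=3/2$, while for $U=\lceil0.71\sqrt n\rceil$ we have $j=2$ and $e=2$. In general, for constant $c$ and $2\le j\le p-2$, the exponent rises by $1-1/j$ as $U^j$ passes $n/2$.

## 3. How hard is the problem?

The hypotheses of Theorem 1 are in force throughout this section, $e>1$, and $n$ is large.

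**Proposition 2.** *Under SETH, no bounded-error algorithm distinguishes grid instances with $\varepsilon_{opt}\le1$ from those with $\varepsilon_{opt}>c$ in $O(n^{e-\zeta})$ time, for any $\zeta>0$.*

This gives Theorem 1(b), since the median residual of a $c$-approximation separates the two cases and can be evaluated in $\tilde O(n)$ time.

The proposition rests on three lemmas. As in [5], we supply almost $m$ inliers in advance, so that a few further points decide the optimum. Here these inliers cannot coincide. They fill a box $B=[b_1]\times\dots\times[b_p]$, which restricts the slope in each direction where $b_t>1$. The first lemma chooses the box so that about $n^{\rho_t}$ usable slopes remain in direction $t$.

**Lemma 3.** *There are rational constants $\rho_t\in[0,1]$ with $\sum_t\rho_t=e$, and integer sides $b_t\le U$, such that:*

1. *$m\le|B|\le n$, and each $b_t$ either equals 1 or tends to infinity;*
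2. *$c\,b_t\,n^{\rho_t}\le Un^{o(1)}$ whenever $\rho_t>0$ and $b_t>1$.*

**Proof.** If $v=0$, take $b_t=\lceil m^{1/j}\rceil$ and $\rho_t=0$ for $t\le j$. Take $b_t=\rho_t=1$ for $t>j$.

If $v>0$ and $j\ge2$, take

$$b_j=\left\lceil \frac{m\log n}{U^{j-1}}\right\rceil,\qquad \rho_j=v .$$

For $t<j$ take $b_t=\lceil(m/b_j)^{1/(j-1)}\rceil$ and $\rho_t=0$. For $t>j$ take $b_t=\rho_t=1$. Then $U/(cb_j)=n^{v+o(1)}$. Also $v\le u\le1$, because $(j-1)u\le1$.

If $v>0$ and $j=1$, take $b_t=\lceil m^{1/p}\rceil$ and $\rho_t=\min\{1,u-\gamma-1/p\}$ for every $t$.

In each case the sides other than 1 tend to infinity and are at most $U$, and $m\le|B|\le(1+o(1))m$. The sum of the $\rho_t$ is $e$ by inspection. □

Call coordinate $t$ *active* if $\rho_t>0$. Fix a clause width $k$. Fix also a rational $\sigma$ with $0<\sigma<u$ and $3p\sigma<\rho_t$ for every active $t$. Let $\Phi$ be a $k$-CNF formula, without repeated clauses, on at most $(e-3p\sigma)\log n-p$ variables.

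We encode assignments by residues modulo primes, an idea that goes back to Stockmeyer and Meyer [12]. The useful feature here is that one linear form with small coefficients can read residues from several coordinates at once.

**Lemma 4.** *In $\tilde O(n)$ time one can compute positive integers $Q\le n^\sigma$ and $R_t=O(n^{\rho_t-3\sigma})$, for active $t$, together with $K=O(1)$ pairs $(a_J,A_J)$, as follows. Each $a_J$ is a nonzero vector of nonnegative integers, supported on the active coordinates, with $\|a_J\|_1\le Q$. Each $A_J$ is a subset of $[Q\max_tR_t]$. Moreover:*

1. *If $\Phi$ is satisfiable, some $\xi$ with $\xi_t\in[R_t]$ for active $t$ has $a_J\cdot\xi\in A_J$ for all $J$.*
2. *If some $\xi\in\mathbb R^p$ has $a_J\cdot\xi$ within $1/(4Q)$ of an element of $A_J$ for all $J$, then $\Phi$ is satisfiable.*

**Proof.** After adding dummy variables, allot $\lfloor(\rho_t-3\sigma)\log n\rfloor$ variables to each active coordinate $t$. Divide these into $O(1)$ blocks of at most $\sigma(\log n)/(2k)$ variables each. Let block $g$ have $\nu_g$ variables and belong to coordinate $t(g)$.

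By Bertrand's postulate, there are distinct primes $q_g$ with $2^{\nu_g}\le q_g=O(2^{\nu_g})$. An integer vector $\xi$ *encodes* the assignment that gives block $g$ the $\nu_g$ lowest bits of $\xi_{t(g)}\bmod q_g$. Let $R_t$ be the product of the primes of coordinate $t$, and let $Q=k\max_gq_g^k=O(n^{\sigma/2})$.

For every nonempty set $J$ of at most $k$ blocks, put $q_J=\prod_{g\in J}q_g$ and define $a_J$ by

$$a_J\cdot\xi=\sum_{g\in J}\frac{q_J}{q_g}\,\xi_{t(g)} .$$

For integer $\xi$ and $g\in J$, this sum is congruent to $(q_J/q_g)\xi_{t(g)}$ modulo $q_g$, and $q_J/q_g$ is invertible modulo $q_g$. The value $w=a_J\cdot\xi$ therefore determines the assignment encoded on the blocks of $J$.

Let $A_J$ consist of those $w\in[Q\max_tR_t]$ whose decoded assignment satisfies every clause with all of its variables in these blocks. There are $O(n^{1-2\sigma})$ values and polylogarithmically many clauses to test.

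Statement 1 follows from the Chinese remainder theorem. For statement 2, the singleton sets $J$ show that every active $\xi_t$ is within $1/(4Q)$ of an integer. Rounding these coordinates changes each $a_J\cdot\xi$ by at most $1/4$. The new value is an integer within $1/2$ of an element of $A_J$, so it belongs to $A_J$. Every clause lies in some $J$, and hence the encoded assignment satisfies $\Phi$. □

**Lemma 5.** *In $\tilde O(n)$ time one can construct a random grid instance with $n$ points and the following properties. If $\Phi$ is satisfiable, then $\varepsilon_{opt}\le1$. Otherwise $\varepsilon_{opt}>c$ with probability $1-O(1/n)$.*

**Proof.** Put $S=48pQ\lceil c\rceil$. Let $L$ be the diagonal matrix with

$$L_t=\begin{cases}pSR_tb_t&\text{if $t$ is active and } b_t>1,\\ b_t&\text{otherwise.}\end{cases}$$

The instance has three kinds of points.

- *Base points.* There are $m-(d+1)K$ points $(z,0)$, with distinct $z\in B$.
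- *Test points.* For each $J$ and each $w\in A_J$, there are $d+1$ points $(La_J+z,\;Sw)$. Every test point uses a different $z\in B$. This is possible because there are only $O(n^{1-2\sigma})$ test points.
- *Filler points.* The remaining points occupy arbitrary unused sites of $[U]^p$. Their responses are independent and uniform in $[Y]$, where $Y=\lceil c\rceil n^{d+2}$.

Since $0\le z_t<L_t$, the site $La_J+z$ determines $a_J$ and $z$. As $a_J\neq0$, all sites are distinct.

The test sites also lie in the grid. An inactive coordinate is less than $b_t\le U$, and an active coordinate is less than $(Q+1)L_t$. If $b_t=1$, the latter bound is at most $U$ because $\sigma<u$. If $b_t>1$, Lemma 3 gives

$$(Q+1)L_t=O(Q^2c\,b_t\,n^{\rho_t-3\sigma})\le Un^{-\sigma+o(1)} .$$

Suppose that $\Phi$ is satisfiable, and take $\xi$ from Lemma 4, with inactive coordinates zero. Set $\alpha=SL^{-1}\xi$ and $\beta=0$. For $z\in B$, only active coordinates with $b_t>1$ contribute to $\alpha\cdot z$, and each contributes at most $1/p$ in magnitude. Thus $|\alpha\cdot z|\le1$ on $B$. The base points, and the test points with $w=a_J\cdot\xi$, have residuals of the form $-\alpha\cdot z$. They number $m$, so $\varepsilon_{opt}\le1$.

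For the converse, we first dispose of the filler points. Any $d+1$ sites in $\mathbb R^{d-1}$ satisfy a relation $\sum\mu_i(x_i,1)=0$ with $\max|\mu_i|=1$. If one hyperplane fits these points within $c$, then $|\sum\mu_iy_i|\le(d+1)c$. For filler points this has probability $O(c/Y)$. By a union bound, with probability $1-O(1/n)$ no hyperplane fits more than $d$ filler points within $c$. Assume that this event occurs.

Now let $f(x)=\alpha\cdot x+\beta$ fit $m$ points within $c$, and call these points inliers. Only $o(n)$ of them are test or filler points, so at least $n/4\ge|B|/4$ are base points.

If $b_t>1$, some line of $B$ parallel to axis $t$ contains at least $b_t/4$ base inliers. Two of these are at distance at least $b_t/5$, so $|\alpha_t|b_t\le10c$. It follows that $|f|\le(10p+1)c$ throughout $B$.

Put $\xi=L\alpha/S$. A test inlier with label $(J,w)$ has $|Sw-Sa_J\cdot\xi-f(z)|\le c$, and therefore

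$$|w-a_J\cdot\xi|\le\frac{(10p+2)c}{S}\le\frac1{4Q}. \tag{1}$$

At most one integer $w$ satisfies (1), so each $J$ supplies at most $d+1$ inliers. If some $J$ supplied none, the number of inliers would be at most

$$m-(d+1)K+(d+1)(K-1)+d=m-1 .$$

Hence every $J$ has some $w\in A_J$ satisfying (1), and $\Phi$ is satisfiable by Lemma 4. □

**Proof of Proposition 2.** Suppose that such an algorithm exists. We may assume that $\zeta<e-1$. Choose $\sigma$ as above, with $\sigma\le\zeta/(6p)$.

Given a $k$-CNF formula on $\nu$ variables, apply Lemma 5 with $\log n=\lceil(\nu+p)/(e-3p\sigma)\rceil$ and run the algorithm. This decides satisfiability with bounded error in time

$$O(n^{e-\zeta})=O\!\left(2^{\nu(e-\zeta)/(e-\zeta/2)}\right).$$

The coefficient of $\nu$ is less than 1 and does not depend on $k$, contrary to SETH. □

## 4. What do the distinguished points determine?

We now show that no arrangement of the inliers is substantially worse than the boxes of Lemma 3. Fix an optimal hyperplane and $m$ points that it fits within $\varepsilon_{opt}$. Following [10], we call these points *good*.

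A *trial* samples $s+1$ distinguished points independently and uniformly, where $s=\lceil2p/\delta\rceil$. Translate the first site to the origin. On the other $s$ sites, perform Gaussian elimination with complete pivoting, as follows.

Start with $z^{(0)}=z$ for every $z\in\mathbb R^p$. At step $t$, find an entry of largest magnitude $\pi_t$ among the reduced sample vectors $z^{(t-1)}$, breaking ties by a fixed order on the data points and coordinates. Stop if $\pi_t=0$. Otherwise, rename the coordinate of this entry as coordinate $t$, and let $w_t$ be the sample site to which it belongs. We call $w_t$ a *pivot*. Put $v_t=w_t^{(t-1)}$ and define, for every $z$,

$$\lambda_t(z)=z^{(t-1)}_t/v_{t,t},\qquad z^{(t)}=z^{(t-1)}-\lambda_t(z)v_t .$$

Let $h$ be the number of pivots. For $t>h$, put $\lambda_t(z)=z^{(h)}_t$. Then $\lambda_1,\dots,\lambda_p$ are linear coordinates on $\mathbb R^p$, and every sample site lies in the parallelotope

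$$Z=\{z:\ |\lambda_t(z)|\le1\text{ for }t\le h,\ \ \lambda_t(z)=0\text{ for }t>h\}.$$

Each step at most doubles the maximum norm of a vector. Consequently, the numbers $N_t=2^pU/\pi_t$ satisfy

$$N_t\ge1\quad\text{and}\quad|\lambda_t(x_i)|\le N_t\qquad(t\le h,\ 1\le i\le n). \tag{2}$$

The pivots satisfy

$$w_t=v_t+\sum_{l<t}\lambda_l(w_t)v_l,\qquad|\lambda_l(w_t)|\le1. \tag{3}$$

The trial is *accepted* if $Z$ contains at least $(1-\delta)m$ data sites. This can be tested in $\tilde O(n)$ time.

**Proposition 6.** *With probability bounded below by a positive constant, a trial is accepted and all of its distinguished points are good. Every accepted trial satisfies*

$$U^h\ge(1-\delta)m\qquad\text{and}\qquad N_1\cdots N_h=O(U^h/n).$$

**Proof.** The sample is entirely good with probability at least $2^{-s-1}$. Condition on this event and on the first point. The other $s$ points are then independent uniform good points. Draw one more such point.

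Among these $s+1$ points, at most $p$ have the property that deleting them changes the pivots. Each of the others lies in the parallelotope computed without it. By symmetry, the extra point lies outside $Z$ with probability at most $p/(s+1)\le\delta/2$. By Markov's inequality, $Z$ contains at least $(1-\delta)m$ good sites with probability at least $1/2$.

Now consider any accepted trial. Projection onto the first $h$ coordinates is injective on $Z$, which gives $U^h\ge(1-\delta)m$.

By (3), the projected pivots generate a sublattice of $\mathbb Z^h$ of index $\pi_1\cdots\pi_h$. Back substitution in (3) shows that points of $Z$ have coefficients of magnitude at most $2^h$ in the basis $w_1,\dots,w_h$. Each coset of the sublattice therefore meets the projection of $Z$ in $O(1)$ points. Since that projection contains $\Omega(n)$ integer points, $\pi_1\cdots\pi_h=\Omega(n)$. □

Subtract from the responses an affine function that interpolates the first distinguished point and the pivots. Write hyperplanes in the form

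$$f(z)=\beta+\sum_t\theta_t\lambda_t(z).$$

If the sample is good, the optimal hyperplane has $|f|\le\varepsilon_{opt}$ at the origin and at each pivot. By (3), $|\theta_t|\le2\varepsilon_{opt}+\sum_{l<t}|\theta_l|$ for $t\le h$. Thus

$$|\beta|\le\varepsilon_{opt},\qquad|\theta_t|\le2^p\varepsilon_{opt}\quad(t\le h). \tag{4}$$

The distinguished points have confined $h$ of the slopes, as well as the intercept.

## 5. Solving the constrained problems

The next proposition implies Theorem 1(a). Its case $p=2$, $j=1$ is the bound for $d=3$ stated in the abstract.

**Proposition 7.** *Fix $p$ and rationals $\eta,\delta\in(0,1)$. Let $c\ge1+\eta$, let $j\ge1$ satisfy $U^{j-1}<(1-\delta)m$, and put $V=\max\{1,U^j/(cn)\}$. The grid problem can be solved with high probability in $\tilde O(n+T)$ time, where*

$$T=\begin{cases}n^{p-j}V&\text{if }j\ge2,\\ n^{p-1}\min\{n,V^p\}&\text{if }j=1.\end{cases}$$

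Two lemmas are needed. The first scores a whole lattice of hyperplanes at once. It uses the rounding and merging technique of fast approximate Radon transforms and incidence counting [1,3]. We include a proof because our boxes may have very unequal sides and our slabs very unequal widths.

**Lemma 8.** *Fix $\eta'>0$. Let $D$ be a box of $n^{O(1)}$ points of $\mathbb Z^p$. Let $r_1,\dots,r_n$ be affine functions with rational coefficients of polylogarithmic length, whose linear coefficients have magnitude at most 1. In $\tilde O(n+|D|)$ time one can compute, for every $\xi\in D$, a count between*

$$\#\{i:|r_i(\xi)|\le1\}\quad\text{and}\quad\#\{i:|r_i(\xi)|\le1+\eta'\}.$$

**Proof.** Enlarge the sides of $D$ to powers of two, and halve the box recursively down to single points. There are $\ell=O(\log n)$ levels. Choose $\kappa=\Theta(1/\ell)$, with $1/\kappa$ an integer, so that $((1+\kappa)/(1-\kappa)^2)^\ell\le1+\eta'$.

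Each box receives a weighted list of functions, simplifies it, and passes it to both halves. Translate the box to $E=\prod_t[E_t]$. For a function $r(\xi)=g_0+\sum_tg_t\xi_t$ on the list, let $H=\max_{t\ge1}|g_t|E_t$ be attained at $t=t_0$. Simplify $r$ as follows.

1. If $|g_0|>pH+1$, discard $r$. In this case $|r|>1$ throughout $E$.
2. Multiply $r$ by a factor in $[(1-\kappa)^2,1-\kappa]$. If $H\ge1$, choose the factor so that $|g_{t_0}|$ becomes a power of $1-\kappa$. Otherwise use $1-\kappa$.
3. Round $g_0$ toward zero to a multiple of $\kappa/d$, and each $g_t$ toward zero to a multiple of $\kappa/(dE_t)$. If $H\ge1$, leave $g_{t_0}$ unrounded.

Then merge equal functions and add their weights. The linear coefficients remain at most 1 in magnitude.

For $H<1$ there are $O(\kappa^{-p-1})$ possible results. For $H\ge1$ and a given $t_0$, there are $O(\ell/\kappa)$ values of $g_{t_0}$, $O(E_{t_0}/\kappa)$ values of $g_0$, and $O(E_t/\kappa)$ values of each other $g_t$. The simplified list thus has length $\tilde O(|E|)$, and all of its numbers have polylogarithmic length. The root costs $\tilde O(n)$ time, and each further level costs $\tilde O(|D|)$.

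Step 3 changes values on $E$ by at most $\kappa$. So, at any point of $E$, the new function $r'$ has $|r'|\le1$ whenever $|r|\le1$. Conversely, for $\tau\ge1$, the inequality $|r'|\le\tau$ implies $|r|\le\tau(1+\kappa)/(1-\kappa)^2$. At a single point, we report the total weight of the functions of magnitude at most 1. By the choice of $\kappa$, this count lies in the required range. □

For an accepted trial, define

$$M_t=\min\{n,\max\{1,N_t/c\}\}\quad(t\le h),\qquad M_t=n\quad(t>h).$$

Let $M=\prod_tM_t$ and $c_1=1+\eta/2$.

**Lemma 9.** *Given an accepted trial and a rational $\varepsilon>0$ of polylogarithmic length, one can in $\tilde O(n+M)$ time either find a hyperplane with median residual at most $c\varepsilon/c_1$ or report failure. Failure does not occur if the sample is good and $\varepsilon\ge\varepsilon_{opt}$.*

**Proof.** Put $\Delta=(c/c_1-1)\varepsilon=\Theta(c\varepsilon)$. Call $t$ *confined* if $t\le h$ and $N_t\le cn$, and *free* otherwise. Let $F$ be the number of free coordinates.

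Let $\beta$ range over the multiples of $\Delta/(4d)$ in $[-\varepsilon,\varepsilon]$. For confined $t$, let $\theta_t$ range over the multiples of $\Delta/(4dN_t)$ in $[-2^p\varepsilon,2^p\varepsilon]$. There are $O(1)$ values of $\beta$ and $O(M_t)$ values of $\theta_t$, which gives $O(M/n^F)$ choices in all.

If the sample is good and $\varepsilon\ge\varepsilon_{opt}$, then (4) allows us to round these parameters of the optimal hyperplane to one of the choices. By (2), the rounded hyperplane fits $m$ points within $\varepsilon+\Delta/4$.

Suppose that $F\ge1$. For each choice, the conditions $|r_i|\le\varepsilon+\Delta$ define $n$ closed slabs in the space $\mathbb R^F$ of free slopes. Some may be empty or the whole space. We seek a point in $m$ of them.

After the coordinate hyperplanes are added to the slab boundaries, some deepest point is a vertex of the arrangement. We find it by sorting and scanning along each line determined by $F-1$ of these hyperplanes. This costs $\tilde O(n^F)$ per choice, and $\tilde O(M)$ in total.

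Suppose that $F=0$. For each $\beta$, view $r_i/(\varepsilon+\Delta/4)$ as an affine function of the integer indices of the $\theta_t$. By (2), its linear coefficients have magnitude at most 1. The ratio $(\varepsilon+\Delta)/(\varepsilon+\Delta/4)$ is at least $1+\eta'$ for a constant $\eta'>0$. Apply Lemma 8, and return any choice whose count is at least $m$. □

**Proof of Proposition 7.** We first show that $M=O(T)$ for every accepted trial. Proposition 6 gives $h\ge j$.

If $j\ge2$, then $U<n$. Since $c$ and all $N_t$ are at least 1,

$$M\le n^{p-h}\max\Big\{1,\frac{N_1\cdots N_h}{c}\Big\}=O\Big(n^{p-h}\max\Big\{1,\frac{U^h}{cn}\Big\}\Big)=O(n^{p-j}V).$$

If $j=1$, note that always $M\le n^p$, and that $M\le n^{p-1}$ if some $N_t\le c$. If every $N_t$ exceeds $c$, then

$$M\le n^{p-h}\,\frac{N_1\cdots N_h}{c^h}=O\Big(n^{p-1}\Big(\frac U{cn}\Big)^h\Big)=O(n^{p-1}V^p).$$

It remains to choose $\varepsilon$. The least maximum absolute residual of any subset of the data is the value of a fixed-dimensional linear program with polynomially bounded integer coefficients. By Cramer's rule, it is either zero or at least a known bound $\varepsilon_{min}=n^{-O(1)}$.

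Apply Lemma 9 to a geometric sequence of values $\varepsilon$ with ratio $c_1$, starting at $\varepsilon_{min}/(2c)$ and ending above $\max_i|y_i|$. There are $O(\log n)$ values. For each hyperplane returned, compute the minimax fit to its $m$ closest points by linear programming in $\tilde O(n)$ time [8]. Keep the best fit.

Suppose that the sample is good. If $\varepsilon_{opt}>0$, some tested value lies in $[\varepsilon_{opt},c_1\varepsilon_{opt}]$, and it yields a $c$-approximation. If $\varepsilon_{opt}=0$, the first value yields $m$ points whose minimax error is less than $\varepsilon_{min}$, and hence zero. By Proposition 6, $O(\log n)$ trials include a good accepted trial with high probability. □

## 6. Summary

We have given matching upper and conditional lower bounds on the exponent of approximate LMS regression, for distinct grid sites and polynomially bounded integer data. The lower bounds assume randomized SETH and apply whenever the exponent in Theorem 1 exceeds 1. For constant factors and $d\ge3$, the exponent $d-1$ is optimal on grids of side at least $n^{d/(d-1)}$ and can be improved on polynomially smaller ones. Olson's factor 2 has the same exponent as every factor from $1+\eta$ to $n^{o(1)}$. For $d\ge5$, the exponent jumps when a flat of dimension between 2 and $d-3$ becomes able to hold half of the sites.

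Two cases are not settled here: the transition windows in which $U^j=(1-o(1))m$ while $U^j<m$, and approximation factors that tend to 1.

## References

[1] D. Aiger, H. Kaplan, E. Kokiopoulou, M. Sharir and B. Zeisl, General techniques for approximate incidences and their application to the camera posing problem, in: *Proc. 35th Symposium on Computational Geometry* (2019).

[2] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[3] M.L. Brady, A fast discrete approximation algorithm for the Radon transform, *SIAM J. Comput.* 27 (1) (1998) 107–119.

[4] S. Dutta, A. Polak and J. Schmidt, Fine-grained complexity of finding collinear points and arithmetic progressions, arXiv:2612.35694, 2026.

[5] J. Erickson, S. Har-Peled and D.M. Mount, On the least median square problem, *Discrete Comput. Geom.* 36 (4) (2006) 593–607.

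[6] N. Fischer, Beyond 3SUM-hardness for geometric problems, arXiv:2610.32162, 2026.

[7] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *J. Comput. System Sci.* 62 (2) (2001) 367–375.

[8] N. Megiddo, Linear programming in linear time when the dimension is fixed, *J. ACM* 31 (1) (1984) 114–127.

[9] D.M. Mount, N.S. Netanyahu, C.D. Piatko, A.Y. Wu and R. Silverman, A practical approximation algorithm for the LTS estimator, *Comput. Statist. Data Anal.* 99 (2016) 148–170.

[10] C.F. Olson, An approximation algorithm for least median of squares regression, *Inform. Process. Lett.* 63 (1997) 237–241.

[11] P.J. Rousseeuw, Least median of squares regression, *J. Amer. Statist. Assoc.* 79 (388) (1984) 871–880.

[12] L.J. Stockmeyer and A.R. Meyer, Word problems requiring exponential time, in: *Proc. 5th ACM Symposium on Theory of Computing* (1973) 1–9.
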